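# A Complexity Classification of Nested Knowledge in Awareness Logic with Partition over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study asks how much reasoning about other agents' knowledge is computationally feasible in the Awareness Logic with Partition ($\mathcal{ALP}$) of Kubono, Racharak and Tojo. Possible worlds are the solutions of a background theory built from facts, equations and constraints of a fixed finite language $\Gamma$ over a finite domain. Each agent observes some variables and is aware of some variables. For every $\Gamma$ and at least two agents, we determine the highest complexity of checking a fixed formula with $k$ alternating blocks of possibility and knowledge operators. There are exactly four cases: P, $\Sigma^p_{k-2}$, $\Sigma^p_{k-1}$ and PSPACE. They are separated by Mal'tsev, parallelogram and Taylor polymorphisms. Hence, unless P = NP, the number of feasible levels is zero, one, two or unlimited. The Mal'tsev case is also exactly the one in which explicit knowledge in $\mathcal{ALP}$ always coincides with that of Fagin and Halpern. Finally, we show that public announcements leave only two cases, P and PSPACE.

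## 1 INTRODUCTION

An agent who acts among other agents has to work out what they know and what they do not know. Ordinary epistemic logic credits her with the answer to every such question, however long the required reasoning. This is the problem of *logical omniscience*.

Fagin and Halpern (1988) restricted the questions. In their logic, an agent knows $\varphi$ *explicitly* if she knows it *implicitly* and is aware of it. Kubono, Racharak and Tojo (2023) pointed out that unawareness also changes the agent's picture of the possible worlds. Their logic $\mathcal{ALP}$ identifies worlds that agree on everything she is aware of. Explicit knowledge is then defined by the transitive closure of this relation together with her accessibility relation. They left the relationship between this closure and implicit knowledge for future study, along with common knowledge and further communicative actions.

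However, restricting an agent's vocabulary does not make her able to compute what she is said to know. A realistic agent has no list of possible worlds. She has a description of the laws of her environment, and the list may be exponentially longer. Checking epistemic formulas against such descriptions is PSPACE-hard in general (Su et al., 2009). We therefore ask which kinds of laws make which levels of reasoning feasible.

We answer this for every finite constraint language $\Gamma$ over a finite domain, with at least two agents. The formula is fixed, and the description of the situation is the input. The *level* of a formula counts alternating blocks of operators. Thus "$b$ knows that $a$ knows $p$" has level one, and "$b$ knows that $a$ does not know $p$" has level two. Unless P = NP, exactly one of the following holds.

- Every level can be checked in polynomial time, as for linear equations.
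- Two levels can, but not the third, as for 2-clauses.
- One level can, but not the second, as for Horn clauses.
- Not even the first level can, as for 3-clauses. Here one agent's explicit knowledge about one variable is already PSPACE-complete.

In particular, laws that make three levels feasible make all levels feasible. Beyond the feasible levels we obtain matching upper and lower bounds (Table 1).

The classification has two consequences for $\mathcal{ALP}$. First, in the first three cases the transitive closure does not raise the complexity of any level. Second, whenever $\mathcal{ALP}$ differs from the Fagin–Halpern semantics over $\Gamma$, it has formulas that are hard for every level of the polynomial hierarchy over $\Gamma$.

Section 2 gives an example. Section 3 defines the logic over a constraint language. Section 4 proves the classification, and Section 5 adds epistemic actions. Section 6 discusses related work, and Section 7 summarizes.

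## 2 EXAMPLE: STORE OWNERS IN A LARGE MARKET

We start from the situation considered by Kubono et al. (2023).

**Example.** Owners $a$ and $b$ each decide whether to open a new store. If a new procurement route exists, each can tell the other's decision. Owner $b$ is unaware of the route. Consider three questions.

1. Does $b$ know that $a$ knows that $b$ expands?
2. Does $b$ know that $a$ does not know that $b$ expands?
3. Does $a$ know that $b$ does not know that $a$ does not know that $b$ expands?

There are eight worlds, so the questions can be answered from a drawing. Now let the market have hundreds of routes, prices and signals, connected by local rules. The questions are as short as before, but the drawing is no longer available. Even to decide what $b$ explicitly knows, we must follow chains of worlds that alternately agree on what she observes and on what she is aware of. We shall see that the *form* of the rules determines how many levels of such questions remain feasible.

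## 3 AWARENESS LOGIC WITH PARTITION OVER A CONSTRAINT LANGUAGE

### 3.1 Language

Fix a finite set $D$ of values and a finite set $\mathcal G$ of agents containing two agents $1$ and $2$. Formulas are given by

$$\varphi ::= (x=d)\mid\neg\varphi\mid\varphi\wedge\varphi\mid A^i_j\varphi\mid L_j\varphi\mid[\equiv]^i_j\varphi\mid C^i_J\varphi,$$

where $x$ is a variable, $d\in D$, $i,j\in\mathcal G$ and $\emptyset\ne J\subseteq\mathcal G$. The operator $L_j$ is implicit knowledge, and $A^i_j$ is $j$'s awareness from $i$'s viewpoint. We write $C^i_j$ for $C^i_{\{j\}}$. Explicit knowledge is

$$K^i_j\varphi:=A^i_j\varphi\wedge C^i_j\varphi .$$

For $D=\{0,1\}$ and singletons $J$, this is the language of $\mathcal{ALP}$. Larger sets $J$ add common knowledge.

A *diamond* is an operator $\neg\Box\neg$, where $\Box$ is $L_j$, $[\equiv]^i_j$ or $C^i_J$. A formula is *closure-free* if it contains no $C^i_J$. We identify formulas that differ only by De Morgan's laws and double negation.

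**Definition 1.** $\mathcal E_0$ is the set of Boolean combinations of formulas $x=d$ and $A^i_j\varphi$. The set $\mathcal E_{k+1}$ is obtained from the formulas of $\mathcal E_k$ and their negations by closing under $\wedge$, $\vee$ and diamonds.

Every formula belongs to some $\mathcal E_k$. The formulas of *level $k$* are those of $\mathcal E_k$ and their negations.

### 3.2 Semantics

A *constraint language* $\Gamma$ is a finite set of relations on $D$. A *$\Gamma$-theory* is a finite conjunction of constraints $S(x_1,\dots,x_r)$ with $S\in\Gamma$, equations $x=y$, and facts $x=d$. For assignments $u,v$, we write $u\sim_Xv$ if they agree on the set $X$ of variables.

**Definition 2.** A *$\Gamma$-presentation* consists of:

- a list of $n$ variables and a $\Gamma$-theory on them;
- a set $O_j$ of observed variables for each agent $j$;
- non-empty awareness sets $\mathscr A^i_j$ of variables, with $\mathscr A^i_j\subseteq\mathscr A^i_i$.

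Its set of worlds $W\subseteq D^n$ is the set of solutions of the theory. Its *basic relations* on $W$ are $R_j={\sim_{O_j}}$ and ${\equiv^i_j}={\sim_{\mathscr A^i_j}}$.

Atoms and connectives have their usual meaning. The formula $A^i_j\varphi$ holds iff all variables of $\varphi$ lie in $\mathscr A^i_j$. The operators $L_j$, $[\equiv]^i_j$ and $C^i_J$ are the boxes of the relations

$$R_j,\qquad \equiv^i_j,\qquad \Big(\bigcup_{j\in J}(R_j\cup{\equiv^i_j})\Big)^{+},$$

respectively. For $J=\{j\}$, the last is the relation $(R_j\circ{\equiv^i_j})^+$ of Kubono et al. (2023).

**Definition 3.** Fix $\Gamma$ and $\varphi$. An input of $\mathrm{MC}(\Gamma,\varphi)$ is a $\Gamma$-presentation whose variables include those of $\varphi$, together with a world $w$. The question is whether $\varphi$ holds at $w$.

Hardness refers to polynomial-time many-one reductions.

### 3.3 Four Kinds of Constraint Language

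A *polymorphism* of $\Gamma$ is an operation on $D$ that preserves each relation of $\Gamma$ when applied coordinatewise. It is *idempotent* if $f(x,\dots,x)=x$. Let $\mathbf D$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$. We write $B\le B'$ if $B$ is a non-empty subalgebra of $B'$.

A *pp-formula* is a $\Gamma$-theory with some variables existentially quantified. We use the following known results.

- **(F1)** The non-empty relations defined by pp-formulas are exactly the subalgebras of finite powers of $\mathbf D$ (Geiger, 1968; Bodnarchuk et al., 1969).
- **(F2)** A finite idempotent algebra $B$ has exactly one of the following two properties (Bulatov and Jeavons, 2001; Valeriote, 2009; Barto and Kozik, 2012).
  - For every prime $p>|B|$ it has a *cyclic* term, that is, one with $c(x_1,\dots,x_p)=c(x_2,\dots,x_p,x_1)$. Then $B$ is called *Taylor*. Subalgebras of its finite powers are also Taylor.
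  - A subalgebra of $B$ maps onto a two-element algebra whose operations are all projections.
- **(F3)** If $\mathbf D$ is Taylor, satisfiability of $\Gamma$-theories is in P (Bulatov, 2017; Zhuk, 2020).

**Definition 4.** The language $\Gamma$ is

- *Mal'tsev* if it has a polymorphism $f$ with $f(x,x,y)=f(y,x,x)=y$;
- *parallelogram* if, for some $e\ge2$, it has an $(e+3)$-ary polymorphism $g$ with
$$g(x,x,y,\;z,y,\dots,y)=y,\qquad g(y,x,x,\;y,\dots,y,z,y,\dots,y)=y,$$
where the second identity is required with $z$ in each of the last $e-1$ places;
- *Taylor* if $\mathbf D$ is Taylor.

Each property implies the next. A Mal'tsev operation with dummy arguments satisfies the parallelogram identities, and no projection satisfies them.

### 3.4 Formalization of the Example

Let $p_a,p_b$ be the decisions, and let $r$ say that the route exists. Introduce two signals by the rules $s_a=r\wedge p_b$ and $s_b=r\wedge p_a$. Put

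$$O_a=\{p_a,r,s_a\},\qquad O_b=\{p_b,r,s_b\},\qquad \mathscr A^b_b=\mathscr A^b_a=\{p_a,p_b\},$$

and $\mathscr A^a_a=\mathscr A^a_b=\{p_a,p_b,r\}$. This gives the eight-world model of Kubono et al. (2023). The questions of Section 2 are

$$K^b_bK^b_ap_b,\qquad K^b_b\neg K^b_ap_b,\qquad K^a_a\neg K^a_b\neg K^a_ap_b.$$

They have levels one, two and three.

The rules use only the relation $z=x\wedge y$, whose idempotent polymorphisms are the conjunctions of variables. This language is Taylor but not parallelogram. By the results below, the first question is feasible in every market built from such rules, whereas some question of level two is NP-complete.

## 4 CLASSIFICATION FOR $\mathcal{ALP}$

Table 1 states the classification. We read $\Sigma^p_m$ as P when $m\le0$.

**Table 1:** Complexity of $\mathrm{MC}(\Gamma,\varphi)$ for $\varphi\in\mathcal E_k$, $k\ge1$. Each entry is an upper bound for all formulas of its column. Each entry other than P is attained by a complete problem.

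| $\Gamma$ | All formulas | Closure-free formulas | Boolean example |
|---|---|---|---|
| Mal'tsev | P | P | $x\oplus y=z$ |
| parallelogram, not Mal'tsev | $\Sigma^p_{k-2}$ | $\Sigma^p_{k-2}$ | 2-clauses |
| Taylor, not parallelogram | $\Sigma^p_{k-1}$ | $\Sigma^p_{k-1}$ | Horn 3-clauses |
| not Taylor | PSPACE | $\Sigma^p_k$ | 3-clauses |

### 4.1 Upper Bounds

Each algebraic condition removes one obstacle. A Taylor operation eliminates the transitive closure. A parallelogram operation eliminates one negation. A Mal'tsev operation eliminates the variables that the formula does not mention.

We begin with the closure. A subalgebra $N\le B$ *absorbs* $B$ if some term of arity at least two takes a value in $N$ whenever its arguments lie in $B$ and at most one lies outside $N$. Absorption is transitive. It is preserved by non-empty intersections, and by images and preimages under surjective homomorphisms (Barto and Kozik, 2012, Section 2).

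Call an element of $B$ *stable* if it lies in a minimal absorbing subalgebra. By the preceding properties, a surjective homomorphism maps minimal absorbing subalgebras onto minimal absorbing subalgebras, and each one in the target arises in this way. Hence it maps the set of stable elements onto the set of stable elements.

For a finite idempotent Taylor algebra $B$ and $S\le B^2$, we need two further results.

- **(F4)** If $B$ has no proper absorbing subalgebra and $S$ is a reflexive, symmetric, connected graph, then $S=B^2$. This is a case of the Absorption Theorem (Barto and Kozik, 2012, Theorem 2.3).
- **(F5)** Suppose that every vertex has an incoming and an outgoing $S$-edge, and that some closed oriented walk has one more forward edge than backward edges. Then $S$ has a loop (Barto et al., 2009; Barto and Kozik, 2012, Section 3).

Fix one term $t$, of arity $m\geq 2$, that witnesses all absorptions between subalgebras of $\mathbf D$. It exists because there are finitely many of them, and the composition $s(s'(\cdots),\dots,s'(\cdots))$ on disjoint variables witnesses every absorption that $s$ or $s'$ witnesses. The *profile* of $B\le\mathbf D^n$ is

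$$\{(i_1,\dots,i_m,b_{i_1},\dots,b_{i_m}) : b\in B,\ 1\le i_1,\dots,i_m\le n\}.$$

It has at most $h=(n|D|)^m$ elements. We write $\pi_i$ for the $i$-th projection.

**Lemma 1.** *Let $\Gamma$ be Taylor, and let $B\le B'\le\mathbf D^n$ have the same profile. Then every minimal absorbing subalgebra $N$ of $B'$ contains a stable element of $B$.*

*Proof.* Each $N_i=\pi_iN$ is a minimal absorbing subalgebra of $\pi_iB'=\pi_iB$.

We first show that for every set $I$ of coordinates, some $b\in B$ has $b_i\in N_i$ for all $i\in I$. For $|I|\le m$, this follows from the equality of profiles. For larger $I$, choose distinct $i_1,\dots,i_m\in I$. By induction there are witnesses for the sets $I\setminus\{i_l\}$. Applying $t$ to them gives a witness for $I$.

Thus $B\cap\prod_iN_i$ is non-empty and absorbs $B$. Let $M$ be a minimal absorbing subalgebra of $B$ contained in it. By minimality of $N_i$, we have $\pi_iM=N_i$. It suffices to show that $M$ meets $N$. We prove by induction on $i$ that

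$$I_i=\{(u,v)\in M\times N: u_l=v_l\text{ for all }l\le i\}$$

is non-empty. This is clear for $i=0$.

Suppose that $I_{i-1}\ne\emptyset$, and put $S=\{(u_i,v_i):(u,v)\in I_{i-1}\}\le N_i^2$. Let $s$, of arity $e$, witness that $N$ absorbs $B'$. Applying $s$ to $e-1$ pairs from $I_{i-1}$ and one pair $(z,z)$ with $z\in M$, in any order, gives a pair in $I_{i-1}$. Therefore:

$(*)$ Applying $s$ to $e-1$ edges of $S$ and one pair $(a,a)$ with $a\in N_i$ gives an edge of $S$.

By $(*)$, both projections of $S$ absorb $N_i$, so both equal $N_i$. In particular, there is a directed $S$-walk $a_0,\dots,a_{e-1}$.

Take $e$ copies of this walk, and insert a pause at step $l$ of the $l$-th copy. Apply $s$ to the copies. By $(*)$ and idempotence, the result is an $S$-walk of length $e$ from $a_0$ to $a_{e-1}$. The original walk has length $e-1$. Hence (F5) gives a loop in $S$, which means that $I_i\ne\emptyset$. ∎

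**Lemma 2.** *Let $\Gamma$ be Taylor, $W\le\mathbf D^n$, and let $S\le W^2$ be reflexive and symmetric. Then $S^+=S^{4h}$.*

*Proof.* Take an $S$-walk $w_0,\dots,w_L$. Let $B_j$ be the subalgebra generated by $w_0,\dots,w_j$. Let $r_j$ be the largest $S$-distance from $w_0$ to a stable element of $B_j$. Then $r_0=0$. We prove two inequalities.

*First, $r_j\le r_{j-1}+1$.* The algebra $S_j=S\cap(B_{j-1}\times B_j)$ projects onto $B_{j-1}$ by reflexivity. It projects onto $B_j$ because its second projection contains all the generators. A stable element $v$ of $B_j$ therefore lifts to a stable element $(u,v)$ of $S_j$. Then $u$ is stable in $B_{j-1}$ and adjacent to $v$.

*Second, $r_j\le r_i+1$ if $i<j$ and $B_i,B_j$ have the same profile.* Every element of $B_l$ is adjacent to an element of $B_{l-1}$, so $B_j$ is connected. Let $N$ be a minimal absorbing subalgebra of $B_j$, with witness $s$. For $u,v\in N$, let $z$ run along a walk from $u$ to $v$ in $B_j$. Then $s(v,\dots,v,z,u,\dots,u)$ runs along a walk in $N$. Doing this for each position of $z$ in turn connects $u$ to $v$ within $N$. By (F4), any two elements of $N$ are adjacent. By Lemma 1, one element of $N$ is stable in $B_i$.

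The profiles of $B_0,\dots,B_L$ increase, so the sequence splits into at most $h$ stretches of constant profile. Each stretch and each change of stretch costs at most one step. Thus $r_L\le2h$.

The reversed walk generates the same algebra $B_L$. So any stable element of $B_L$ is within $2h$ steps of both $w_0$ and $w_L$. ∎

Next we eliminate a negation. The *forks* in the following proof come from the compact representations of Bulatov and Dalmau (2006) and Berman et al. (2010).

**Lemma 3.** *Let $\Gamma$ be parallelogram. From a pp-formula defining $S\subseteq D^n$, one can compute in polynomial time a disjunction of pp-formulas defining $D^n\setminus S$.*

*Proof.* Let $g$ and $e$ be as in Definition 4. An assignment to at most $e-1$ coordinates is *forbidden* if no tuple of $S$ extends it. A triple $(i,c,d)$ is a *fork* if there are $v,w\in S$ that agree before coordinate $i$ and have $v_i=c$ and $w_i=d$. By (F3), all forbidden assignments and forks can be listed in polynomial time.

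We claim that $a\notin S$ iff one of the following holds:

1. $a$ extends a forbidden assignment.
2. For some triple $(i,c,d)$ that is not a fork, $a_i=d$, and some $u\in S$ agrees with $a$ before $i$ and has $u_i=c$.

These conditions form a disjunction of polynomially many pp-formulas.

If $a\in S$, neither holds. Conversely, suppose that neither holds. Then $S\neq\emptyset$. We show by induction on $i$ that some tuple of $S$ agrees with $a$ on the first $i$ coordinates.

Let $u\in S$ agree with $a$ before $i$. Since condition 2 fails, $(i,u_i,a_i)$ is a fork. Let $v,w$ witness it. By a second induction, on $|J|$, we show that for every $J\subseteq\{1,\dots,i-1\}$ some tuple of $S$ agrees with $a$ on $J\cup\{i\}$.

For $|J|\le e-2$, this holds because condition 1 fails. Otherwise choose distinct $j_2,\dots,j_e\in J$. Choose $s^l\in S$ agreeing with $a$ on $(J\cup\{i\})\setminus\{j_l\}$, and consider

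$$g(u,v,w,u,s^2,\dots,s^e)\in S.$$

At coordinate $i$ the arguments are $(u_i,u_i,a_i,u_i,a_i,\dots,a_i)$, so the value is $a_i$. At $j\in J$ they are $(a_j,v_j,v_j,a_j,\dots)$, and at most one of the last $e-1$ differs from $a_j$. So the value is $a_j$. This completes both inductions. ∎

**Lemma 4.** *Let $\Gamma$ be Mal'tsev, let $W$ be the set of worlds of a $\Gamma$-presentation, and let $\rho$ be restriction to a set $V$ of variables. For every set $X$ of variables, $\rho$ is a bounded morphism from $(W,\sim_X)$ onto $\rho(W)$ with the relation $\{(\rho u,\rho v):u,v\in W,\ u\sim_Xv\}$.*

*Proof.* The forth condition holds by definition. For the back condition, let $\rho w=\rho u$ and $u\sim_Xv$. For a Mal'tsev polymorphism $f$, the world $f(w,u,v)$ agrees with $w$ on $X$ and with $v$ on $V$. ∎

**Theorem 1.** *For every finite constraint language $\Gamma$, every $k\ge1$ and every $\varphi\in\mathcal E_k$, the problem $\mathrm{MC}(\Gamma,\varphi)$ belongs to the class given in Table 1.*

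*Proof.* Awareness formulas are evaluated directly from the presentation.

- **Arbitrary $\Gamma$.** A diamond is evaluated by guessing a walk one world at a time. Since NPSPACE = PSPACE, induction on $\varphi$ gives the PSPACE bound.

  For the other bounds we use the following observation. Suppose that the relations of all diamonds in a formula of $\mathcal E_{l+1}$ are decidable in polynomial time. By guessing witnesses for its outer diamonds, we can check the formula in NP with oracles for its constituents from $\mathcal E_l$. Since $\mathcal E_0$ is in P, closure-free formulas of $\mathcal E_k$ are in $\Sigma^p_k$.

- **Taylor $\Gamma$.** The relation of every diamond is $S^+$ for a reflexive symmetric relation
$$S={\sim_{X_1}}\circ\cdots\circ{\sim_{X_l}}\circ\cdots\circ{\sim_{X_1}}\le W^2 .$$
By Lemma 2, it is defined by a pp-formula that uses polynomially many copies of the theory.

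  The truth set of a formula of $\mathcal E_0$ is a union of boundedly many pp-definable sets, at most one for each assignment to its variables. Here "bounded" means independent of the input. This form is preserved by $\wedge$, $\vee$ and diamonds, and the definitions are computable in polynomial time. By (F3), every formula of $\mathcal E_1$ is in P, and so is the relation of every diamond. The observation gives $\Sigma^p_{k-1}$.

- **Parallelogram $\Gamma$.** The negation of a formula of $\mathcal E_1$ defines the intersection of $W$ with boundedly many complements of pp-definable sets. By Lemma 3 and distributivity, we can compute it as a union of polynomially many pp-definable sets. This form survives any fixed number of applications of $\wedge$, $\vee$ and diamonds. Hence $\mathcal E_2$ is in P, and the observation gives $\Sigma^p_{k-2}$.

- **Mal'tsev $\Gamma$.** Apply Lemma 4 with $V$ the set of variables of $\varphi$. A bounded morphism for the basic relations is also one for transitive closures of their unions. So $\varphi$ can be evaluated in the image model. This model has at most $|D|^{|V|}$ worlds. Its worlds and basic relations are found by boundedly many uses of (F3). ∎

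### 4.2 Lower Bounds

The theories of a Taylor language cannot express hard constraints. We show that knowledge operators can express them, and that one fixed formula can check arbitrarily many at once.

**Lemma 5.** *In a reduction to $\mathrm{MC}(\Gamma,\varphi)$, theories may use any fixed finite set of subalgebras of powers of $\mathbf D$ as constraints.*

*Proof.* By (F1), replace each such constraint by a pp-definition. Put its quantified variables, chosen fresh, in no observation set and no awareness set. Restriction maps the new worlds onto the old ones. Two new worlds stand in a basic relation iff their restrictions do, so truth is preserved. The definitions have constant size, so the given world can be extended in polynomial time. ∎

For a fixed $F\le\mathbf D^r$, a *block* is a tuple of $r$ variables constrained to lie in $F$. We treat it as one variable with values in $F$. For a fixed block $z$ and any subset $Z\subseteq F$, the statement $z\in Z$ is a fixed formula of $\mathcal E_0$.

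We always put $\mathscr A^i_j=\mathscr A^i_i$. The four sets $O_1,\mathscr A^1_1,O_2,\mathscr A^2_2$ can be chosen independently. If $X$ is one of them, $[X]$ and $\langle X\rangle$ denote the corresponding box and diamond.

**Definition 5.** A relation $U\subseteq F^p$ is *splitting* if $p>|F|$ is prime, $U$ contains no constant tuple, and $U$ contains all cyclic shifts of some tuple. A *$U$-system* is a finite conjunction of statements $U(a_1,\dots,a_p)$ about blocks.

The relation $U$ need not be a subalgebra. Elements of $F$ may occur as arguments in a $U$-system. We represent them by blocks whose values are fixed by facts.

**Lemma 6.** *For a splitting relation $U$, there are disjoint non-empty sets $G_0,G_1\subseteq F$ with the following property. Every 3-CNF $\chi$ can be translated in polynomial time into a $U$-system with one block for each variable of $\chi$ and some auxiliary blocks. An assignment to the former blocks extends to a solution iff its values lie in $G_0\cup G_1$ and satisfy $\chi$ when $G_c$ is read as $c$. Such an extension can be found in polynomial time.*

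*Proof.* A $p$-ary cyclic polymorphism of $U$, applied to the cyclic shifts of a tuple, would give a constant tuple. So the algebra of idempotent polymorphisms of $U$ on the set $F$ is not Taylor. By (F2), it has a subalgebra $G_0\cup G_1$ whose quotient with classes $G_0,G_1$ has only projections as operations.

The preimage of every Boolean relation is therefore invariant. By (F1), the preimage of each 3-clause has a pp-definition from $U$, equations and facts. In this preimage no coordinate is constant, and no two coordinates are always equal. So the equations and facts can be eliminated by substituting for quantified variables. Use these definitions clause by clause. ∎

**Definition 6.** A *tester of level $\ell$* for $\Gamma$ consists of:

- an algebra $F\le\mathbf D^r$ and a splitting relation $U$ on $F$;
- a fixed Boolean combination $\tau$ of formulas of $\mathcal E_\ell$, built from atoms, connectives and two modalities $[P],[Q]$;
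- a polynomial-time construction that takes a $U$-system $\Theta$ on a list $\bar a$ of blocks and returns a theory, as in Lemma 5, together with sets $P,Q$ of variables that contain $\bar a$.

The theory uses $\bar a$ and further *private* variables, which include the variables of $\tau$. We require:

1. Every assignment of elements of $F$ to $\bar a$ extends to a world, computable in polynomial time.
2. The formula $\tau$ holds at a world iff its values of $\bar a$ satisfy $\Theta$.

We always take $O_2=P$ and $\mathscr A^2_2=Q$. An unused set is taken to be $\bar a$. Fixing some blocks of $\bar a$ by facts does not affect $\tau$, because both modalities keep $\bar a$ unchanged.

**Lemma 7.** *If $\Gamma$ has a tester of level $\ell$, then for every $k\ge1$ there is a closure-free $\varphi\in\mathcal E_{k+\ell}$ such that $\mathrm{MC}(\Gamma,\varphi)$ is $\Sigma^p_k$-hard.*

*Proof.* Deciding

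$$\exists\xi_1\,\neg\exists\xi_2\cdots\neg\exists\xi_k\ \psi,$$

where the $\xi_i$ are lists of Boolean variables and $\psi$ is a 3-CNF, is $\Sigma^p_k$-complete (Stockmeyer, 1976; Wrathall, 1976).

Take two copies $X_0,X_1$ of all these variables, and read the index of $X$ modulo 2. For $1\le i\le k$, let $\chi_i$ be a 3-CNF saying that $X_i$ and $X_{i-1}$ agree on $\xi_1,\dots,\xi_{i-1}$. Add tautological clauses so that every variable of $X_i$ occurs in $\chi_i$. Add to $\chi_k$ the clauses of $\psi$ on the copy $X_k$.

Translate each $\chi_i$ into a $U$-system $\Theta_i$ by Lemma 6, using disjoint auxiliary blocks. Let $\bar a$ list all blocks of all the systems. Apply the tester to each $\Theta_i$ on $\bar a$, with disjoint private variables. This gives $k$ theories and $k$ renamed copies $\tau_i$ of $\tau$.

Conjoin the theories. Take the union of the sets $P$ and the union of the sets $Q$. Each $\tau_i$ still expresses $\Theta_i$. Indeed, a $P$-step or $Q$-step in the combined model restricts to such a step in the $i$-th model. Conversely, a step in the $i$-th model changes only its private variables, so it lifts to the combined model.

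Put $O_1=X_0$ and $\mathscr A^1_1=X_1$, and define

$$\varphi_k=\langle X_{k-1}\rangle\tau_k,\qquad \varphi_i=\langle X_{i-1}\rangle(\tau_i\wedge\neg\varphi_{i+1})\quad(i<k).$$

By requirement 1, the diamond $\langle X_{i-1}\rangle$ can give arbitrary values to all non-constant blocks of $\bar a$ outside $X_{i-1}$. The formula $\tau_i$ then forces $X_i$ to copy the earlier Boolean choices and to encode a choice for $\xi_i$. For $i=k$ it also requires $\psi$.

Downward induction now gives the following. If $X_{i-1}$ encodes values for $\xi_1,\dots,\xi_{i-1}$, then $\varphi_i$ holds iff $\exists\xi_i\neg\exists\xi_{i+1}\cdots\neg\exists\xi_k\,\psi$ holds for these values. Thus $\varphi_1$, at any world, expresses the given sentence. It belongs to $\mathcal E_{k+\ell}$ and does not depend on the sentence. ∎

In the next two lemmas, $F$ is the free algebra on two generators $\mathsf 0,\mathsf 1$ in the variety generated by $\mathbf D$. Concretely, $F\le\mathbf D^{D^2}$ consists of the binary idempotent polymorphisms, and $\mathsf 0,\mathsf 1$ are the two projections. Fix a prime $p>|F|$.

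**Lemma 8.** *If $\Gamma$ is not Mal'tsev, it has a tester of level $2$.*

*Proof.* Let ${\sqsubseteq}\le F^2$ be generated by $(\mathsf0,\mathsf0)$, $(\mathsf0,\mathsf1)$ and $(\mathsf1,\mathsf1)$. It need not be transitive. Applying binary terms to two generators at a time shows that

$$a\sqsubseteq a,\qquad \mathsf0\sqsubseteq a,\qquad a\sqsubseteq\mathsf1\qquad(a\in F).$$

Moreover $\mathsf1\not\sqsubseteq\mathsf0$, since a term producing $(\mathsf1,\mathsf0)$ from the three generators would be a Mal'tsev operation.

Call $b$ a *lower bound* of $(a_1,\dots,a_p)$ if $b\sqsubseteq a_i$ for all $i$. Define upper bounds dually. Let $U$ consist of the tuples such that

- every lower bound $b$ satisfies $b\sqsubseteq\mathsf0$, and
- every upper bound $c$ satisfies $\mathsf1\sqsubseteq c$.

Every tuple containing both $\mathsf0$ and $\mathsf1$ lies in $U$. Suppose that $(a,\dots,a)\in U$. Since $a$ is a lower bound, $a\sqsubseteq\mathsf0$. Then $\mathsf0$ is an upper bound, so $\mathsf1\sqsubseteq\mathsf0$, a contradiction. Hence $U$ is splitting.

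Given a system $\bigwedge_jU(a_{j1},\dots,a_{jp})$, introduce private blocks $b_j,c_j,z,z'$. For all $i,j$, impose

$$b_j\sqsubseteq a_{ji},\qquad a_{ji}\sqsubseteq c_j,\qquad b_j\sqsubseteq z,\qquad z'\sqsubseteq c_j .$$

Every tuple has the lower bound $\mathsf0$ and the upper bound $\mathsf1$. Any choice of lower bounds $b_j$ and upper bounds $c_j$ extends to a world by $z=\mathsf1$ and $z'=\mathsf0$.

Let $P=\bar a$, let $Q$ consist of all blocks except $z,z'$, and put

$$\tau=[P]\langle Q\rangle(z=\mathsf0\wedge z'=\mathsf1).$$

The diamond says that $b_j\sqsubseteq\mathsf0$ and $\mathsf1\sqsubseteq c_j$ for every $j$. The box ranges over all choices of bounds. Thus $\tau$ expresses the system. ∎

For the next lemma we need two more results.

- **(F6)** A variety is congruence modular iff the following *shifting property* holds in all its algebras. If $\alpha,\beta,\gamma$ are congruences with $\alpha\cap\beta\subseteq\gamma$, and $a\,\alpha\,c$, $b\,\alpha\,d$, $a\,\beta\,b$, $c\,\beta\,d$ and $c\,\gamma\,d$, then $a\,\gamma\,b$ (Gumm, 1983).
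- **(F7)** If $\Gamma$ is finite and $\mathbf D$ generates a congruence modular variety, then $\Gamma$ is parallelogram. Barto (2018) proves that $\mathbf D$ has few subpowers. This is equivalent to having an edge term (Berman et al., 2010), and hence a parallelogram term (Kearnes and Szendrei, 2012).

Using a failure of modularity as a switch follows an idea of Bova et al. (2013). The term condition below is a form of the one due to Nation (1974).

**Lemma 9.** *If $\Gamma$ is not parallelogram, it has a tester of level $1$.*

*Proof.* Let $E\le F^3$ be generated by

$$(\mathsf0,\mathsf0,\mathsf0),\quad(\mathsf0,\mathsf1,\mathsf1),\quad(\mathsf1,\mathsf0,\mathsf0),\quad(\mathsf1,\mathsf1,\mathsf1),\quad(\mathsf1,\mathsf0,\mathsf1),$$

and put $E_a=\{(u,v):(a,u,v)\in E\}$. By idempotence, the first four generators produce every triple $(a,u,u)$. So each $E_a$ is a reflexive subalgebra of $F^2$. Also $(\mathsf0,\mathsf1)\in E_{\mathsf1}$.

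The equivalence relation $\theta$ generated by $E_{\mathsf0}$ is a congruence. Let $Z$ be the $\theta$-class of $\mathsf0$.

*We claim that $\mathsf1\notin Z$.* Each pair $(u,v)\in E_{\mathsf0}$ comes from a term $s$ satisfying

$$s(x,x,y,y,y)=x,\qquad u(x,y)=s(x,y,x,y,x),\qquad v(x,y)=s(x,y,x,y,y).$$

Take any configuration as in (F6), in the variety generated by $\mathbf D$. The elements $u(a,b)$ and $s(a,b,c,d,c)$ are $\alpha$-related, and both are $\beta$-related to $a$. So they are $\gamma$-related. The same holds for $v(a,b)$ and $s(a,b,c,d,d)$. Since $c\,\gamma\,d$, we obtain $u(a,b)\,\gamma\,v(a,b)$.

If $\mathsf0\,\theta\,\mathsf1$, a chain of such pairs gives $a\,\gamma\,b$. Then (F6) and (F7) make $\Gamma$ parallelogram. This proves the claim.

Let $U$ consist of the tuples $(a_1,\dots,a_p)$ such that

- (a) $(\mathsf0,\mathsf1)\in E_{a_1}\circ\cdots\circ E_{a_p}$, composing from left to right, and
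- (b) no pair of $E_{a_1}\cap\cdots\cap E_{a_p}$ leads from $Z$ to $F\setminus Z$.

Condition (a) holds if some $a_i=\mathsf1$, and (b) holds if some $a_i=\mathsf0$. For a constant tuple $(a,\dots,a)$, condition (b) says that no $E_a$-walk leaves $Z$, which contradicts (a). Hence $U$ is splitting.

Given a system $\bigwedge_{j=1}^{l}U(a_{j1},\dots,a_{jp})$, we check (a) in parallel and (b) in series. Use private blocks with the following constraints, for all $i,j$:

$$e_{j0}=\mathsf0,\qquad E(a_{ji},e_{j,i-1},e_{ji}),\qquad e_{jp}=z';$$

$$c_0=\mathsf0,\qquad c_{j-1}\,\theta\,b_j,\qquad E(a_{ji},b_j,c_j),\qquad c_l=z.$$

The two lines share only $\bar a$. Each is satisfied by giving all its private blocks the value $\mathsf0$. Let $P=\bar a$ and

$$\tau=\langle P\rangle(z'=\mathsf1)\ \wedge\ [P](z\in Z).$$

The first conjunct says that (a) holds for every $j$. If (b) holds for every $j$, then in every world with these values of $\bar a$, all $b_j$ and $c_j$ lie in $Z$, by induction on $j$. So the second conjunct holds.

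If (b) fails for some $j$, take a witnessing pair $(b,c)$. Give the earlier blocks of the second line the value $\mathsf0$, put $b_j=b$, and give all later blocks the value $c$. By reflexivity this satisfies the second line, and $z=c\notin Z$. Thus $\tau$ expresses the system. ∎

The last lemma uses the familiar fact that deterministic computation can be read as undirected reachability (Lewis and Papadimitriou, 1982).

**Lemma 10.** *Fix a PSPACE-complete language. From an input word one can compute in polynomial time a 3-CNF $\chi(\bar u,\bar v,q,\bar y)$ and a satisfying assignment $\sigma$ with the following property.*

*Let disjoint non-empty sets $G_0,G_1$ encode the Boolean values. Consider a model with $O_1=\bar u$ and $\mathscr A^1_1=(\bar v,q)$, in which the values of $(\bar u,\bar v,q)$ at worlds are exactly the encodings of solutions of $\exists\bar y\,\chi$. At any world encoding $\sigma$, the formula $K^1_1(q\in G_0)$ holds iff the word is not in the language.*

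*Proof.* Take a deterministic polynomial-space machine that decides the language. Encode its configurations by bit strings. Let $f$ map a configuration to its successor and fix halting configurations and strings that are not codes. The condition

$$\bar v\in\{\bar u,f(\bar u)\},\quad\text{and}\quad q=1\text{ iff }\bar v\text{ is accepting}$$

has a polynomial-size circuit. Write it as $\exists\bar y\,\chi$, with every variable occurring in $\chi$. Let $\sigma$ give both $\bar u$ and $\bar v$ the initial configuration.

Start from $\sigma$ and take steps that preserve either $\bar u$ or $(\bar v,q)$. The values of $\bar v$ reached form the weak component of the initial configuration in the graph of $f$. A weak component of a function has at most one fixed point. Here it is the halting configuration of the run. So $q=1$ is reachable iff the machine accepts.

Every step between worlds decodes to such a step. Every such step lifts to the model by keeping the encodings of the preserved variables. Finally, agent $1$ is aware of $q$. ∎

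**Theorem 2.** *Let $\Gamma$ be a finite constraint language, let $k\ge1$, and suppose there are at least two agents. For each entry of Table 1 in the row of $\Gamma$, other than P, there is a formula $\varphi\in\mathcal E_k$ of that column such that $\mathrm{MC}(\Gamma,\varphi)$ is complete for that class.*

*Proof.* Membership is Theorem 1. For the second row, combine Lemmas 7 and 8. For the third row, combine Lemmas 7 and 9.

Suppose that $\Gamma$ is not Taylor. By (F2), there is a subalgebra $F=G_0\cup G_1\le\mathbf D$ such that the preimages of all Boolean relations are invariant. By Lemma 5, theories may use encoded 3-clauses directly. Lemma 10 then shows that the formula $\neg K^1_1(q\in G_0)$, which lies in $\mathcal E_1$, is PSPACE-hard.

For the closure-free entry, choose a prime $p>|F|$. Let $U\subseteq F^p$ consist of the tuples that meet both $G_0$ and $G_1$. This relation is splitting. Given a $U$-system, encode a Boolean circuit that computes its truth value, with output variable $z$. Then $\tau=(z\in G_1)$ gives a tester of level $0$, and Lemma 7 applies. ∎

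**Corollary 1.** *Assume P $\ne$ NP, and let $\Gamma$ be a finite constraint language, with at least two agents. The set of $k$ such that $\mathrm{MC}(\Gamma,\varphi)\in\mathrm P$ for all $\varphi\in\mathcal E_k$ is $\{0\}$, $\{0,1\}$, $\{0,1,2\}$ or $\mathbb N$.*

*Proof.* Read the four rows of Table 1 from bottom to top. ∎

**Corollary 2.** *The Fagin–Halpern equivalence $K^i_j\varphi\leftrightarrow A^i_j\varphi\wedge L_j\varphi$ holds for all formulas in all $\Gamma$-presentations iff $\Gamma$ is Mal'tsev.*

*Proof.* Let $\Gamma$ be Mal'tsev, and let $V$ be the set of variables of $\varphi$. If $V\not\subseteq\mathscr A^i_j$, both sides are false. Otherwise, in the image model of Lemma 4, the relation $\equiv^i_j$ becomes the identity. The image of $R_j$ is an equivalence relation, since $\rho$ is a surjective bounded morphism. So $C^i_j\varphi$ and $L_j\varphi$ agree.

Let $\Gamma$ not be Mal'tsev. Take two blocks with the single constraint $b\sqsubseteq a$ from Lemma 8. Let agent $1$ observe $a$ and be aware of $b$, and let $\varphi$ say that $b\sqsubseteq\mathsf0$. At $(b,a)=(\mathsf0,\mathsf0)$, the formula $A^1_1\varphi\wedge L_1\varphi$ holds. However,

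$$(\mathsf0,\mathsf0)\ \equiv^1_1\ (\mathsf0,\mathsf1)\ R_1\ (\mathsf1,\mathsf1),$$

and $\varphi$ fails at the last world. So $K^1_1\varphi$ fails. Lemma 5 turns this into a $\Gamma$-presentation. ∎

Table 1 also applies to ordinary epistemic logic with common knowledge, given at least four agents. The upper bounds use only transitive closures of unions of agreement relations. In Lemmas 7 and 10, the sets of variables can all be made observation sets of different agents.

## 5 EPISTEMIC ACTIONS

Kubono et al. (2023) introduce the actions $[+\psi]^i_j$ and $[-\psi]^i_j$. They add the variables of $\psi$ to $\mathscr A^i_j$ or remove them from it. We recompute $\equiv^i_j$ from the new set.

These actions leave Table 1 unchanged when they are ignored in counting levels. They do not alter the worlds. Each occurrence of a modality is simply evaluated with different sets of variables, which can be computed from the input. The proof of Theorem 1 allows arbitrary such sets.

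Communication has a different effect. The *public announcement* formula $[!\psi]\varphi$ (Plaza, 1989) holds at $w$ if $\psi$ fails at $w$, or if $\varphi$ holds at $w$ after all worlds violating $\psi$ are removed. The basic relations are restricted, and their closures are recomputed.

**Theorem 3.** *Let $\Gamma$ be a finite constraint language, with at least two agents, and allow awareness changes and public announcements. If $\Gamma$ is Mal'tsev, then $\mathrm{MC}(\Gamma,\varphi)$ is in P for every $\varphi$. Otherwise it is in PSPACE for every $\varphi$, and PSPACE-complete for some $\varphi$ containing one announcement.*

*Proof.* Let $\Gamma$ be Mal'tsev. Use Lemma 4 with $V$ the set of all variables of $\varphi$, including those in announcements. A bounded morphism restricts to a bounded morphism from the preimage of any subset onto that subset. By induction, $\varphi$ can therefore still be evaluated in the image model, which has bounded size.

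For arbitrary $\Gamma$, the PSPACE procedure of Theorem 1 still works. At each visited world it also checks, recursively, that the world survives the preceding announcements.

Let $\Gamma$ not be Mal'tsev. Take the tester of Lemma 8. Translate the formula $\chi$ of Lemma 10 into a $U$-system $\Theta$ by Lemma 6, and apply the tester. This uses only the sets $O_2$ and $\mathscr A^2_2$. Choose $O_1$ and $\mathscr A^1_1$ as in Lemma 10, and compute a world that encodes $\sigma$ and satisfies $\Theta$.

Announcing $\tau$ leaves exactly the worlds that satisfy $\Theta$. The resulting model meets the hypothesis of Lemma 10. Hence the fixed formula

$$[!\tau]\,K^1_1(q\in G_0)$$

is PSPACE-hard. Lemma 5 still applies, since its restriction map also preserves formulas with announcements. ∎

Thus one announcement about knowledge removes the advantage of both intermediate kinds of language.

## 6 RELATED WORK

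The semantics studied here is due to Kubono et al. (2023). Kubono (2024) extends it to chains of viewpoints, and Kubono (2026) compares a later version with event-based models of unawareness. Those papers concern axiomatization and translation.

Presenting a model by a theory and observed variables follows the knowledge structures of Su et al. (2009) and van Benthem et al. (2018). There the theory is an unrestricted propositional formula. We know of no earlier classification of nested knowledge by constraint language, even over the Boolean domain.

The closest complexity results concern special questions of level two. Creignou and Zanuttini (2006) classify Boolean abduction as polynomial, NP-complete or $\Sigma^p_2$-complete. Bova et al. (2013) study containment of pp-formulas over finite domains. They prove coNP-hardness in the absence of congruence modularity and $\Pi^p_2$-hardness in the absence of a Taylor term. These are the boundaries in the closure-free column of Table 1 for $k=2$. The Mal'tsev boundary first appears at level three, and the PSPACE case requires the closure. The absence of a Mal'tsev operation is also a known source of hardness for counting solutions (Bulatov and Dalmau, 2007).

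Short paths between solutions are studied in reconfiguration, where a step changes one variable. Gopalan et al. (2009) treat Boolean languages, and Kimura (2025) treats some languages over larger domains. A step in $\mathcal{ALP}$ may change many variables, so Lemma 2 is stated for arbitrary reflexive symmetric invariant relations. It rests on the absorption theory of Barto and Kozik (2012). Finding a loop in a relation that absorbs the diagonal, as in Lemma 1, is a standard device of that theory; see Barto et al. (2012).

## 7 CONCLUSION

We have classified the complexity of each level of nested knowledge in $\mathcal{ALP}$, for fixed formulas, at least two agents and every finite constraint language over a finite domain. Unless P = NP, the form of the background laws permits zero, one, two or all levels in polynomial time. With public announcements, only Mal'tsev languages keep every formula feasible.

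The classification also relates the two kinds of knowledge in $\mathcal{ALP}$. Over Mal'tsev languages, explicit knowledge is implicit knowledge plus awareness. Over the other Taylor languages the two can differ, but the closure does not raise the complexity of any level. Over the remaining languages, explicit knowledge is PSPACE-complete already at level one.

Two questions remain. Our lower bounds use four partitions, so the classification for a single agent is not settled. Table 1 also gives only the hardest formulas at each level, and the complexity of each individual formula is still to be classified.
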